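\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\title{One Expectation Suffices:\\ Random Sampling for $k$-Clustering Revisited}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A natural way to cluster a large dataset is to cluster a small uniform sample and extend the result. Xu et al.\ (2020) state that, on $(\ln m/m)$-balanced $k$-means instances, $m$ draws give a factor $1+1/((1-\eta)\delta\ln m)$ with probability at least $1-\delta-m^{-\eta^2/2}$. We give a short proof that bounds one expectation and applies the Markov Inequality once, with no Chernoff Bound. It yields these constants whenever $k\le m^{1-\eta^2/2}$, and for every $k$ once $\eta\delta\ln m\ge4$. Some proviso is unavoidable, because the statement is false when all parameters are unrestricted. A matching example shows that the proof covers exactly those cluster sizes for which the guarantee holds for all $\delta$.
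\end{abstract}

\section{Introduction}
Clustering summarizes a dataset by a few groups of similar points, and it is a basic step in data analysis. In variance-based $k$-clustering, or $k$-means, each point pays its squared distance to the centroid of its group. The best known methods are Lloyd's iteration \cite{lloyd} and the $k$-means++ seeding \cite{kmpp}. Both use the whole dataset to find their centers.

Centers can also be taken from a uniform sample. Inaba, Katoh and Imai \cite{iki} show that the centroid of a few random points is a good center for one cluster, and obtain a $2$-clustering algorithm by trying the partitions of a sample. Recently, Carmel and Krauthgamer \cite{ck} derive coreset guarantees from uniform samples of instances that are both balanced and well separated. Xu, Chau, Wu, Zhang, Zissimopoulos and Zou \cite{xu} study the scheme of \cite{iki} for general $k$, under the name Random Sampling, and assume balance only. Their main result \cite[Theorem~1]{xu} states that if each optimal cluster holds at least a $(\ln m/m)$-fraction of the data, then the cost $\ALG$ obtained from $m$ draws satisfies
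\begin{multline}\label{claim}
\Pr\Big[\ALG>\Big(1+\frac{1}{(1-\eta)\delta\ln m}\Big)\OPT\Big]\\
\le\delta+m^{-\eta^2/2}.
\end{multline}

The argument in \cite{xu} has two probabilistic stages. The Chernoff Bound shows that a cluster receives nearly its expected number of draws, and the Markov Inequality then shows that these draws give a good center. Both estimates are proved for one cluster and used for all $k$ clusters at once. Supplying the union bounds gives the failure probability $k\delta+km^{-\eta^2/2}$, rather than (\ref{claim}).

\textbf{Our contributions.}
We remove the first stage. A cluster that receives $j\ge1$ draws has expected relative error $1/j$, so a shortage of draws need not be treated as a failure. We average over $j$, add the errors of all clusters, and apply the Markov Inequality to the sum. The only event set aside is that some optimal cluster receives no draw at all. Its probability $q$ is at most $k/m$.

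Theorem~\ref{main} bounds the left side of (\ref{claim}) by
$$\delta+\max\{m^{-\eta^2/2},\,q\}$$
for all values of the parameters. The term $q$ cannot be dropped. Theorem~\ref{lower} shows that whenever $q>m^{-\eta^2/2}$, inequality (\ref{claim}) fails for some $\delta$ and some instance with the same cluster sizes. Thus (\ref{claim}) is false if read with no restriction at all. It is true, with unchanged constants, for all $\delta,\eta$ when $m\ge k^2$, and for all $k$ when $\delta,\eta$ are fixed and $m$ is large (Corollary~\ref{cor}).

The ingredients are classical. Lemma~\ref{var} and the comparison with the optimal clustering come from \cite{iki} and are also used in \cite{xu}. Lemma~\ref{inv} is a truncated form of the factorial series for binomial reciprocals \cite{stephan,rempala}. Averaging over the number of draws in a cell is the standard way to analyze partitioning estimates in regression \cite[Chapter~4]{gkkw}. What we add is that this averaging suffices for (\ref{claim}), together with the matching example. All facts used are proved below.

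The Warm-up section fixes notation, and the Random Sampling section contains the whole proof. The two sections after it, which the proof does not need, give the example and an extension to size constraints. We close with a brief discussion.

\section{Warm-up}
\subsection{Variance-Based $k$-Clustering}
For a nonempty finite multiset $A$ in $\mathbb{R}^d$, write
$$c(A)=\frac1{|A|}\sum_{x\in A}x,\qquad \Delta(A)=\sum_{x\in A}\|x-c(A)\|^2,$$
and put $\Delta(\emptyset)=0$. The cost of a partition $\{X_i\}_{1\le i\le k}$ of an $n$-point dataset $X$ is $\sum_i\Delta(X_i)$, and $\OPT$ is the least such cost. The instance is \emph{$\mu$-balanced} if some optimal partition has at least $\mu n$ points in every part.

\subsection{Voronoi Diagram and Centroid Lemma}
The Voronoi Partition of $X$ for centers $c_1,\dots,c_k$ assigns each point to a nearest center, with any rule for ties. It therefore minimizes the total squared distance among all assignments to these centers.

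The vectors $x-c(A)$, $x\in A$, sum to zero. Expanding the square thus gives the Centroid Lemma: for every $v\in\mathbb{R}^d$,
\begin{equation}\label{centroid}
\sum_{x\in A}\|x-v\|^2=\Delta(A)+|A|\,\|v-c(A)\|^2.
\end{equation}

\section{Random Sampling}
We first compute the last term of (\ref{centroid}), in expectation, when $v$ is the centroid of $j$ random points.

\begin{lemma}\label{var}
If $T$ consists of $j\ge1$ independent uniform draws from $A$, then
$E\big(|A|\,\|c(T)-c(A)\|^2\big)=\Delta(A)/j$.
\end{lemma}
\begin{proof}
The vector $c(T)-c(A)$ is the average of $j$ independent vectors, each with mean zero and expected squared norm $\Delta(A)/|A|$. The cross terms in its squared norm have mean zero.
\end{proof}

Next we average $1/j$ against the binomial probabilities $b_m(j)=\binom mj p^j(1-p)^{m-j}$.

\begin{lemma}\label{inv}
If $mp\ge L>0$, then $\displaystyle\sum_{j=1}^m\frac{b_m(j)}{j}\le\frac1L+\frac3{L^2}$.
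\end{lemma}
\begin{proof}
For $j\ge1$ we have
$$\frac1j\le\frac1{j+1}+\frac3{(j+1)(j+2)},\qquad
\frac{b_m(j)}{j+1}=\frac{b_{m+1}(j+1)}{(m+1)p}.$$
Multiply the inequality by $b_m(j)$, and use the identity once on the first term and twice on the second:
$$\frac{b_m(j)}j\le\frac{b_{m+1}(j+1)}{L}+\frac{3\,b_{m+2}(j+2)}{L^2}.$$
Now sum over $j$.
\end{proof}

Algorithm~\ref{alg} is the algorithm of \cite{xu}. Repeated draws are kept with their multiplicity, and $\ALG$ denotes the cost of the output.

\begin{algorithm}[htb]
\caption{Random Sampling \cite{xu}}\label{alg}
\textbf{Input:} Dataset $X$, integers $m\ge k$.\\
\nl Let $S$ consist of $m$ independent uniform draws from $X$\;
\nl \For{each partition of $S$ into $k$ nonempty parts}{
\nl Form the Voronoi Partition of $X$ for the centroids of these parts\;}
\nl \Return the cheapest partition of $X$ so formed.
\end{algorithm}

Let $m\ge2$ and $L=\ln m$. Given a $(\ln m/m)$-balanced instance, fix an optimal partition $\{X_i^*\}$ whose proportions $p_i=|X_i^*|/n$ are all at least $L/m$. In particular $k\le m/L$. Let $q$ be the probability that $S$ misses some $X_i^*$. Then
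\begin{equation}\label{miss}
q\le\sum_{i=1}^k(1-p_i)^m\le ke^{-L}=\frac km\le\frac1L.
\end{equation}
Also $q\le5/8$. For $m\ge5$ this follows from (\ref{miss}). For $m\le4$ every $p_i$ exceeds $1/3$, so either $k=1$ and $q=0$, or $k=2$ and $q\le p_1^2+p_2^2\le5/9$.

\begin{theorem}\label{main}
Let $\delta,\eta\in(0,1)$. On every $(\ln m/m)$-balanced instance, the probability $F$ that $\ALG$ exceeds $\big(1+\frac1{(1-\eta)\delta\ln m}\big)\OPT$ satisfies
$$F\le\delta+\max\{m^{-\eta^2/2},\,q\}.$$
\end{theorem}
\begin{proof}
Let $S_i$ consist of the draws that land in $X_i^*$, and set
$$D=\sum_{i:\,S_i\neq\emptyset}|X_i^*|\,\|c(S_i)-c(X_i^*)\|^2.$$
With probability $1-q$ no $S_i$ is empty. The algorithm then tries $\{S_i\}$ and forms a Voronoi Partition $\{X_i\}$. By (\ref{centroid}), the nearest-center property, and (\ref{centroid}) again,
\begin{align}
\ALG&\le\sum_i\sum_{x\in X_i}\|x-c(S_i)\|^2\nonumber\\
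&\le\sum_i\sum_{x\in X_i^*}\|x-c(S_i)\|^2=\OPT+D.\label{compare}
\end{align}

The size $|S_i|$ is binomial with mean $mp_i\ge L$. Given which draws land in $X_i^*$, these draws are independent and uniform on $X_i^*$. So Lemmas~\ref{var} and~\ref{inv} give
$$E(D)=\sum_{i}\sum_{j=1}^m\Pr[|S_i|=j]\frac{\Delta(X_i^*)}{j}
\le\Big(\frac1L+\frac3{L^2}\Big)\OPT.$$
Apply the Markov Inequality to $D$ at the level $\OPT/((1-\eta)\delta L)$, noting that $D=0$ if $\OPT=0$. This yields
\begin{equation}\label{key}
F\le q+\alpha\delta,\qquad\text{where }\alpha=(1-\eta)(1+3/L).
\end{equation}

If $\alpha\le1$ we are done. Otherwise $\eta(L+3)<3$, so $t=\eta^2L/2$ satisfies $\alpha t\le\frac32\eta(1-\eta)\le\frac38$. For $\delta<t$, (\ref{key}) gives
$$F\le\tfrac58+\delta+(\alpha-1)t\le\delta+1-t,$$
and for $\delta\ge t$ the bound $F\le\delta+1-t$ is trivial. Finally, $1-t\le e^{-t}=m^{-\eta^2/2}$.
\end{proof}

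\begin{corollary}\label{cor}
Inequality (\ref{claim}) holds on a $(\ln m/m)$-balanced instance in each of the following cases:
\begin{enumerate}
\item $q\le m^{-\eta^2/2}$, which is automatic if $k\le m^{1-\eta^2/2}$, and in particular if $m\ge k^2$;
\item $\eta\delta\ln m\ge4$, with $k$ arbitrary.
\end{enumerate}
\end{corollary}
\begin{proof}
The first case follows from Theorem~\ref{main} and (\ref{miss}). In the second, (\ref{miss}) and (\ref{key}) give $F\le(1-\eta)\delta+4/L\le\delta$.
\end{proof}

\section{A Matching Example}
The proof gives up when the sample misses a cluster. Since the algorithm recomputes centroids on all of $X$, one might hope that it recovers in that event. In general it does not.

\begin{theorem}\label{lower}
Let $m\ge k\ge2$, let $R\ge1$, and let $n_1,\dots,n_k$ be positive integers. There is a dataset $X\subset\mathbb{R}$ whose unique optimal clustering has these sizes and on which Algorithm~\ref{alg}, with ties broken by least index, has $\ALG>R\cdot\OPT$ whenever $S$ misses an optimal cluster.
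\end{theorem}
\begin{proof}
Put $n=\sum_in_i$ and $M=3m$, and take $\gamma>0$ with $Rn\gamma^2<1/2$. Let $X$ be the union of groups $G_1,\dots,G_k$, where $G_i$ consists of $n_i$ points of $[M^i,M^i+\gamma]$. The partition $\{G_i\}$ costs at most $n\gamma^2$. Every other partition into at most $k$ parts puts two points of different groups together. These are at distance at least $1$, so the cost is at least $1/2$. Hence $\{G_i\}$ is the unique optimum, and every other partition costs more than $R\cdot\OPT$.

Suppose $S$ misses $G_i$, and consider the centroids of any partition of $S$. It suffices to find two points of different groups that have the same nearest centers.

If $i=1$, all centers are at least $\min G_2$. The leftmost centers are then the nearest ones for both $\min G_1$ and $\min G_2$.

If $i>1$, let $a=\max G_{i-1}$ and $b=\min G_i$. A part of $S$ either lies in $(0,a]$ or contains a point that is at least $M^{i+1}$. So each center either lies in $(0,a]$ or is at least $M^{i+1}/m=3M^i>2b$. For both $a$ and $b$, the nearest centers are the rightmost ones of the first kind or, if there are none of that kind, the leftmost ones of the second.
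\end{proof}

Fix $m$, $\eta$ and $(\ln m/m)$-balanced cluster sizes; these determine $q$. If $q>m^{-\eta^2/2}$, choose $0<\delta<q-m^{-\eta^2/2}$ and let $R$ be the factor in (\ref{claim}). Theorem~\ref{lower} then contradicts (\ref{claim}). Together with Corollary~\ref{cor}, this shows that \emph{(\ref{claim}) holds for all $\delta$ and all instances with these sizes if and only if $q\le m^{-\eta^2/2}$.}

The condition can fail. Take $k=\lfloor m/\ln m\rfloor$ clusters of equal size, and put $w=k(1-1/k)^m=(1+o(1))/\ln m$. By inclusion--exclusion,
$$q\ge w-\binom k2\Big(1-\frac2k\Big)^m\ge w-\frac{w^2}2=\frac{1+o(1)}{\ln m},$$
which exceeds $m^{-\eta^2/2}$ for each fixed $\eta$ and all large $m$.

This counterexample does not depend on the treatment of ties or of repeated draws. Choose the points linearly independent over $\mathbb{Q}$. With probability at least $1-m^2/n$ no draw repeats. The centers are then distinct, and the nearest center identified in the proof is unique. Scaling all cluster sizes by a common factor preserves $q$ and makes $m^2/n$ arbitrarily small.

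\section{Extension to Balanced $k$-Clustering}
Suppose now that each cluster must have between $l$ and $u$ points. For this problem, \cite[Algorithm~2]{xu} replaces the Voronoi Partition by a cheapest assignment to the given centers that respects the size bounds, found as a minimum-cost flow. The proof above also gives an approximation guarantee for that algorithm.

\begin{theorem}
Suppose that some optimal size-constrained partition $\{X_i^*\}$ has at least $n\ln m/m$ points in every part. Then Theorem~\ref{main} and Corollary~\ref{cor} hold for the modified algorithm, with $\OPT$ and $q$ defined by this partition.
\end{theorem}
\begin{proof}
The assignment rule was used only for the second inequality in (\ref{compare}). That inequality still holds, because $\{X_i^*\}$ is a feasible assignment and $\{X_i\}$ is a cheapest one.
\end{proof}

\section{Discussion}
Random Sampling does not need every cluster to be sampled in nearly the right proportion. It needs every cluster to be hit, and the remaining error can be paid for on average. Inequality (\ref{key}) records these two effects. Written without $\delta$ and $\eta$, the same argument gives, for every $\varepsilon>0$,
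$$\Pr[\ALG>(1+\varepsilon)\OPT]\le\frac km+\frac{1}{\varepsilon\ln m}\Big(1+\frac3{\ln m}\Big).$$
The number of clusters enters only through the chance of missing one of them, and Theorem~\ref{lower} shows that this chance must be paid.

\end{document}
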